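\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}

\title{Preference fusion in closed form: an exponential lower bound\\
for regular zero-sum scoring procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chebotarev and Shamis gave a sufficient condition of self-consistent
monotonicity and listed four scoring procedures that meet it. One is
linear, but its parameters depend on the size of the problem; the other
three are nonlinear. We study \emph{regular zero-sum procedures}, whose
equations are additive, zero-sum, analytic, independent of the size of
the problem, solvable for all indivisible data, and meet the condition
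with nonvanishing derivatives. No such procedure has a closed formula.
For some $c>0$ and all large $n$, the scores of $n$ alternatives, as
functions of real comparison totals, cannot be expressed by arithmetic
operations, radicals, exponentials, integrals and roots of polynomials of
degree at most $2^{cn}$. Nor can the ranking be reproduced by rational
functions of that degree. When the equations are rational over $\Q$, the
bound holds for the numerical scores of a single profile with $O(n)$
compared pairs, and for such profiles it is optimal up to the value
of~$c$.
\end{abstract}

\section{Introduction}

When preferences are incomplete, the score of an alternative should
depend on the strength of its opponents. Chebotarev and Shamis
\cite{CS99} expressed this requirement by the axiom of
\emph{self-consistent monotonicity} (SCM) and tested many scoring
procedures against it. The procedures with explicit formulas did badly.
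Katz's procedure, the directed tree procedure and least squares all
violate the axiom. The generalized row sum procedure \cite{Ch94}
satisfies it, with a parameter that shrinks as the numbers of
alternatives and judges grow. The three other procedures found to
satisfy it, those of Zermelo--Bradley--Terry \cite{Ze,BT},
Daniels--Ginovker \cite{Da} and Cowden \cite{Co}, need no such tuning.
Their equations are nonlinear, and their scores are computed by iteration
(see \cite{Hu,Ne} for the first).

All four procedures meet a sufficient condition of SCM
\cite[Theorem~2]{CS99} which leaves a function of the scores almost
arbitrary. One may hope that a better choice of this function would give
an explicit formula without any tuning. We show that there is no such
choice among the \emph{regular zero-sum procedures}. In these procedures
every comparison credits the winner with the amount debited to the loser,
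and this amount is a fixed positive analytic function of their two
scores, with derivatives of the signs that the condition prescribes. The
class contains the three nonlinear procedures above, and also
transcendental ones such as Thurstone's maximum likelihood scores. The
impossibility persists when a formula may use integrals and roots of
polynomials of exponentially large degree.

Other axiomatic studies have characterized self-consistency by an
implicit form of the scores \cite{CS98}, compared the known procedures
\cite{GHL}, and found conflicts between self-consistency and other axioms
\cite{Cs1,Cs2}. They do not ask whether the scores can be made explicit.
The absence of a formula for Zermelo's scores is a commonplace in
statistics. For algebraic statistical models the difficulty is measured
by the maximum likelihood degree \cite{CHKS}, and Huh \cite{Huh}
described the models whose estimator is rational. Galois groups were used
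to exclude exact formulas for particular problems of optimization
\cite{Ba} and graph drawing \cite{BDEG}; the latter paper also admits
roots of polynomials of bounded degree. Our equations need be neither
algebraic nor likelihood equations, and we know of no earlier lower bound
for a whole class of scoring procedures of this kind.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:ex} treats
Zermelo's procedure on four alternatives. Section~\ref{s:class} defines
the class and attaches a plane curve to the data. Section~\ref{s:nec}
shows that a closed formula bounds the degree of this curve, and
Section~\ref{s:constr} constructs data for which the degree is
exponential. The main results, Theorems~\ref{t:main}--\ref{t:rank}, are
in Section~\ref{s:main}. Section~\ref{s:sharp} shows that five of the
assumptions cannot be dropped, and Section~\ref{s:end} lists what remains
open.

\section{Notation}\label{s:not}

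There are $n$ alternatives and $m$ judges, each of whom compares some
pairs. The outcome of a comparison for an alternative is $1$ (a win),
$0$ (a loss) or $1/2$ (a draw). Let $a_{ij}$ be the total outcome of $i$
against $j$, and let $A=[a_{ij}]$, with zero diagonal. The matrix is
\emph{indivisible} if the digraph of its positive entries is strongly
connected. Since we are concerned with formulas, the entries may be any
nonnegative reals. Profiles with integer totals are treated in
Theorem~\ref{t:arith}.

A scoring procedure produces a vector $s=(s_1,\dots,s_n)$. Suppose that,
after deleting some wins of $i$ and some losses of $j$, their remaining
comparisons can be matched so that $i$ always has an outcome at least as
good against an opponent with a score at least as high. SCM then requires
$s_i\ge s_j$, and $s_i>s_j$ if anything was deleted or some inequality
was strict.

Let $V_i$ be the multiset of the triples (outcome, $s_i$, opponent's
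score) over the comparisons of $i$. The \emph{Chebotarev--Shamis
condition} asks for a function $f$ of such multisets with the following
properties on the range of the scores:
\begin{itemize}
\item[(i)] $f(V_i)=0$ for all $i$;
\item[(ii)] $f$ increases strictly in every outcome and every opponent's
score, and decreases strictly in $s_i$;
\item[(iii)] deleting a win lowers $f$, and deleting a loss raises it.
\end{itemize}
This condition implies SCM \cite[Theorem~2]{CS99}.

The following notion goes back to Liouville; it is representability by
$D$-quadratures in the sense of Khovanskii \cite{Kh}.

\begin{defn}\label{d:closed}
An analytic function of $(\alpha,\beta)$ has a \emph{closed formula of
degree $D$} near a point if it belongs to the last field of a chain
\[
\C(\alpha,\beta)=K_0\subset K_1\subset\dots\subset K_r,\qquad
K_{j+1}=K_j(y_j),
\]
of fields of meromorphic functions on a connected complex neighborhood of
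the point, where each $y_j$ is of one of three kinds:
\begin{itemize}
\item[(a)] both partial derivatives of $y_j$ belong to $K_j$;
\item[(b)] $y_j\ne0$, and both its logarithmic derivatives belong to $K_j$;
\item[(c)] $y_j$ is algebraic of degree at most $D$ over $K_j$.
\end{itemize}
\end{defn}

Every $K_j$ is closed under differentiation. Steps (a) and (b) provide
radicals of all orders, logarithms, exponentials, trigonometric
functions, the normal distribution function, and so on. The length of a
formula is not restricted.

\section{An Example}\label{s:ex}

Zermelo's scores are the positive solutions, unique up to a factor, of
\[
\sum_j\Bigl(a_{ij}\frac{s_j}{s_i+s_j}-a_{ji}\frac{s_i}{s_i+s_j}\Bigr)=0,
\qquad i=1,\dots,n.
\]
Take $n=4$, $a_{13}=a_{32}=a_{42}=1$, $a_{14}=2$, $a_{12}=\alpha>0$ and
$a_{21}=\beta>0$, the other entries being zero. The equations of
alternatives 3 and 4 do not contain $\alpha$ and $\beta$. Their solutions
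with $s_1=1$ form the curve
\[
s_2=r^2,\quad s_3=r,\quad s_4=r/\tau,\qquad\text{where }
r=\tau-2/\tau,\quad\tau>\sqrt2 .
\]
The equation of alternative 1 becomes $\beta=\alpha X+Z$, where
\begin{equation}\label{e:ex}
X=r^2,\qquad Z=(1+r^2)\Bigl(\frac{r}{1+r}+\frac{\tau^2-2}{\tau^2-1}\Bigr),
\end{equation}
and the equation of alternative 2 follows from the others. Thus finding
the scores amounts to intersecting a fixed plane curve with a variable
line.

For generic $\alpha$, the function $\alpha X+Z$ of $\tau$ has double
poles at $0$ and $\infty$ and simple poles at $1$, $-1$ and $-2$. Hence
the degree of the curve \eqref{e:ex} divides $7$. The curve is not a
line, since $Z$ has a pole at $1$ and the nonconstant function $X$ does
not. So its degree is $7$. By Proposition~\ref{p:nec} below, the ratio
$s_2/s_1$ has no closed formula of degree~$6$.

\section{Zero-Sum Scoring Procedures}\label{s:class}

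\subsection{The Class}

Let $I$ be an open interval, let $g\colon I^2\to\R$ and
$h\colon I\to\R$, and let $\theta\in\{0,1\}$. Consider the system
\begin{align}
F_i(s)&:=\sum_j\bigl(a_{ij}\,g(s_i,s_j)-a_{ji}\,g(s_j,s_i)\bigr)
-\theta h(s_i)=0,\qquad i=1,\dots,n,\label{e:F}\\
N(s)&:=\sum_i h(s_i)=0.\label{e:N}
\end{align}
Here $g(x,y)$ is the credit for a win of an alternative with score $x$
over one with score $y$. Note that $\sum_iF_i=-\theta N$. If $\theta=0$,
then \eqref{e:N} is a normalization. If $\theta=1$, then $h$ acts as a
prior, and \eqref{e:N} follows from \eqref{e:F}. We write $g_1,g_2$ for
the partial derivatives of $g$.

\begin{defn}\label{d:reg}
The system \eqref{e:F}--\eqref{e:N} defines a \emph{regular zero-sum
procedure} if $I,g,h,\theta$ do not depend on $n$, $m$ or $A$, the
functions $g$ and $h$ are real analytic with
\[
g>0,\qquad g_1<0<g_2,\qquad h'>0,
\]
and the system has a solution in $I^n$ for every indivisible $A$.
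\end{defn}

Such a procedure meets the Chebotarev--Shamis condition with
\[
f(V_i)=\sum_{(a,s_i,y)\in V_i}\bigl(a\,g(s_i,y)-(1-a)\,g(y,s_i)\bigr)
-\theta h(s_i).
\]
Indeed, $g>0$ is property (iii), and together with the signs of the
derivatives it gives (ii).

\begin{table}[ht]
\centering
\caption{Procedures of the form \eqref{e:F}--\eqref{e:N}. The first four
are regular; $\mathcal N$ is the normal distribution function.}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
Procedure & $I$ & $g(x,y)$ & $h(x)$ & $\theta$\\
\hline
Zermelo--Bradley--Terry & $(0,\infty)$ & $y/(x+y)$ & $x-1$ & 0\\
Daniels--Ginovker & $(0,\infty)$ & $y/x$ & $x-1$ & 0\\
Cowden & $(0,1)$ & $y(1-x)$ & $x-1/2$ & 0\\
Thurstone (likelihood) & $\R$ & $(\log\mathcal N)'(x-y)$ & $x$ & 0 or 1\\
\hline
Directed tree & $(0,\infty)$ & $y$ & $x-1$ & 0\\
Least squares & $\R$ & $1-x+y$ & $x$ & 0\\
Generalized row sum & $\R$ & $\gamma-x+y$ & $x/\varepsilon$ & 1\\
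\hline
\end{tabular}
\end{table}

Table~\ref{tab} gives examples. In the first, second and fourth rows a
solution exists because the equations are the stationarity conditions of
a function that attains its minimum when $A$ is indivisible. This
function is $\sum a_{ij}s_j/s_i$ in the second row and the negative
log-likelihood, with a quadratic penalty if $\theta=1$, in the other two.
For Cowden's procedure and small $\delta>0$, the map
$s\mapsto s+\delta F(s)$ preserves the polytope
$\{s\in[0,1]^n:N(s)=0\}$ and so has a fixed point. A coordinate equal to
$0$ or $1$ there would spread to all coordinates by indivisibility,
contradicting $N=0$.

The zero-sum form is no restriction for additive equations, homogeneous
in $A$, in which one score can be prescribed at will.

\begin{prop}\label{p:auto}
Let $g^+,g^-$ be positive analytic functions on $I^2$ with
$g^+_2>0>g^-_2$. Suppose that for every indivisible $A$ the system
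\[
\sum_j\bigl(a_{ij}\,g^+(s_i,s_j)-a_{ji}\,g^-(s_i,s_j)\bigr)=0,
\qquad i=1,\dots,n,
\]
has a solution with any prescribed $s_n\in I$. Then there is a positive
analytic function $\lambda$ such that multiplying the $i$th equation by
$\lambda(s_i)$ gives \eqref{e:F} with $\theta=0$, $g>0$ and $g_1<0<g_2$.
\end{prop}

\begin{proof}
Put $k(x,y)=g^+(x,y)/g^-(y,x)$. Let $n=3$ and let only
$a_{12},a_{23},a_{31}$ be positive. The three equations show that a
solution $(x,y,z)$ satisfies $k(x,y)k(y,z)k(z,x)=1$. They also express
$(a_{12}/a_{31},a_{23}/a_{12},z)$ as an analytic function of $(x,y,z)$.
This triple takes all values in $(0,\infty)^2\times I$, so the solutions
do not form a null set. Hence the product equals $1$ throughout $I^3$.
It follows that $k(x,y)=\lambda(y)/\lambda(x)$, where
$\lambda=k(z_0,\cdot)$ for a fixed $z_0$. Take
$g(x,y)=\lambda(x)g^+(x,y)=\lambda(y)g^-(y,x)$. The first expression
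gives $g_2>0$, and the second gives $g_1<0$.
\end{proof}

\subsection{The Characteristic Curve}

From now on a regular zero-sum procedure is fixed. Write $\alpha=a_{12}$
and $\beta=a_{21}$, and let $B$ stand for all other entries. We assume
that $\alpha,\beta>0$ and that $A$ is indivisible. Put
\[
\rho=g(s_1,s_2)/g(s_2,s_1).
\]
Its derivative in $s_1$ is negative, its derivative in $s_2$ is positive,
and $\rho=1$ exactly when $s_1=s_2$. For Zermelo's procedure
$\rho=s_2/s_1$.

\begin{prop}\label{p:curve}
\begin{itemize}
\item[\rm(a)] The scores are unique and depend analytically on $A$.
\item[\rm(b)] There are vectors $T_{ij}$, depending on $A$, such that
$T_{ij}+T_{jk}=T_{ik}$ and
$\partial s/\partial a_{ij}=g(s_i,s_j)\,T_{ij}$.
\item[\rm(c)] The map $\Theta\colon s\mapsto(\rho,N,F_3,\dots,F_n)$ has a
nonsingular Jacobian. For fixed $B$ and near any $(\alpha,\beta)$, the
score vector is an analytic function of $\rho$ with
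$(ds_1/d\rho)(ds_2/d\rho)<0$, and
\begin{equation}\label{e:line}
\beta=\alpha\rho+e(\rho)
\end{equation}
for an analytic function $e$ of one variable.
\end{itemize}
\end{prop}

\begin{proof}
Let $S$ be a nonempty proper set of alternatives and
$F_S=\sum_{i\in S}F_i$. The comparisons inside $S$ cancel in $F_S$, and
some comparison joins $S$ to its complement. So $F_S$ decreases strictly
when the scores in $S$ rise strictly and the other scores do not rise.
If $s\ne s'$ were two solutions, the set $S=\{i:s_i>s_i'\}$ would be
nonempty and proper by \eqref{e:N}, and we would get $F_S(s)<F_S(s')$.
This proves uniqueness.

In the same way, if $\xi\ne0$ and $dN(\xi)=0$, then $dF_S(\xi)<0$ for
$S=\{i:\xi_i>0\}$. Since $\sum F_i=-\theta N$, the map
$(F_1,N,F_3,\dots,F_n)$ therefore has a nonsingular Jacobian, and the
implicit function theorem completes (a). For (b), let $T_{ij}$ be the
unique solution of $dN(T)=0$, $dF(T)=\delta_j-\delta_i$, where $\delta_i$
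is the $i$th unit vector.

Now let $\xi\ne0$ be annihilated by $dN,dF_3,\dots,dF_n$. Then
$\{i:\xi_i>0\}$ must contain $1$ or $2$, and the same holds for $-\xi$.
Hence $\xi_1\xi_2<0$ and $d\rho(\xi)\ne0$. So $\Theta$ has a nonsingular
Jacobian. It does not involve $\alpha$ and $\beta$, and locally
$s=\Theta^{-1}(\rho,0,\dots,0)$. Dividing $F_1=0$ by $g(s_2,s_1)$ gives
\eqref{e:line} with
\begin{equation}\label{e:e}
e=\frac{\sum_{j\ge3}\bigl(a_{1j}g(s_1,s_j)-a_{j1}g(s_j,s_1)\bigr)
-\theta h(s_1)}{g(s_2,s_1)} .
\end{equation}
\end{proof}

Differentiation of \eqref{e:line} gives
\begin{equation}\label{e:hopf}
(\alpha+e'(\rho))\,\rho_\beta=1,\qquad \rho_\alpha+\rho\,\rho_\beta=0 .
\end{equation}

\begin{defn}
The \emph{characteristic curve} of $B$ is the set of the points
$(X,Z)=(\rho,\beta-\alpha\rho)$ for $\alpha,\beta>0$. Its \emph{degree}
$d(B)$ is the least degree of a nonzero polynomial in $\C[X,Z]$ that
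vanishes on it, and $d(B)=\infty$ if there is none.
\end{defn}

The curve is made up of arcs $Z=e(X)$. By analyticity, a polynomial that
vanishes on one arc vanishes on the whole curve, and such a polynomial of
least degree is irreducible.

\section{A Necessary Condition for a Closed Formula}\label{s:nec}

We use two classical theorems.

\emph{Separate algebraicity} \cite[Ch.~IX, \S5]{BM}. A holomorphic
function on a bidisc that is algebraic in each variable, for every fixed
value of the other, is algebraic.

\emph{Uniform position} (\cite{Ha80}; see \cite{Ha79} for the equality of
the monodromy and Galois groups). If $P\in\C[X,Z]$ is irreducible of
degree $d$, then $P(X,\beta-\alpha X)$, as a polynomial in $X$ over
$\C(\alpha,\beta)$, has the symmetric group $\mathfrak S_d$ as its Galois
group.

We also need a standard fact about the alternating group
$\mathfrak A_d$.

\begin{lem}\label{l:alt}
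Let $K$ be a field of characteristic zero containing all roots of unity.
Suppose that the Galois group over $K$ of a polynomial of degree $d\ge5$
contains $\mathfrak A_d$. Then so does its Galois group over $K(y)$,
provided that $y$ is transcendental over $K$, or a radical over $K$, or
algebraic of degree less than $d$.
\end{lem}

\begin{proof}
In the first case the group does not change. In the second it is replaced
by a normal subgroup with a cyclic quotient, and $\mathfrak A_d$ is its
own commutator subgroup. In the third it is replaced by a subgroup of
index less than $d$, and the simple group $\mathfrak A_d$ has no proper
subgroup of such an index.
\end{proof}

\begin{prop}\label{p:nec}
Fix $B$ and $D\ge4$, and let $\Psi$ be an analytic function of the score
vector. Suppose that near some point $\Psi(s)$ is a nonconstant function
of $(\alpha,\beta)$ with a closed formula of degree $D$. Then
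$d(B)\le D$.
\end{prop}

\begin{proof}
Locally $\Psi(s)$ is a function of $\rho$, so \eqref{e:hopf} gives
$\rho=-\partial_\alpha\Psi(s)/\partial_\beta\Psi(s)$. Hence $\rho$
belongs to the last field $K_r$ of a chain as in
Definition~\ref{d:closed}.

\emph{Step 1: $d(B)$ is finite.} Suppose first that $\rho$ is algebraic
over $K_0$. For a generic fixed $\alpha$ it is then a nonconstant
algebraic function of $\beta$. Its inverse $\alpha X+e(X)$ is algebraic,
as required.

Otherwise take the least $j$ such that $\rho$ is algebraic over
$K_{j+1}$, and put $K=K_j$, $y=y_j$. Both $\rho$ and $y$ are
transcendental over $K$, so $y$ is of kind (a) or (b). The polynomials
over $K$ that vanish at $(\rho,y)$ are the multiples of one irreducible
polynomial $P(X,Y)$, which involves both variables. In particular,
$P_X(\rho,y)$ and $P_Y(\rho,y)$ are nonzero. Move to a nearby complex
point at which $y$ and the coefficients of $P$ are holomorphic and $y$,
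$P_X(\rho,y)$, $P_Y(\rho,y)$ do not vanish. Near this point and the
corresponding value of $\rho$, the equation $P(X,Y)=0$ has a holomorphic
solution $Y=\hat y(\alpha,\beta,X)$ that equals $y$ when
$X=\rho(\alpha,\beta)$. It satisfies $\hat y_X\ne0$.

The next argument adapts Liouville's device of changing the constant of
integration (see \cite{Ri}). Let
$\mathcal D=\partial_\alpha+X\partial_\beta$, and let $\mathcal DP$ be
obtained by applying $\mathcal D$ to the coefficients of $P$. Define
$Q\in K[X,Y]$ by
\[
Q=\mathcal DP+P_Y\,\mathcal Dy\quad\text{in case (a)},\qquad
Q=\mathcal DP+YP_Y\,\frac{\mathcal Dy}{y}\quad\text{in case (b)}.
\]
Applying $\partial_\alpha+\rho\,\partial_\beta$ to $P(\rho,y)=0$ and
using \eqref{e:hopf}, we get $Q(\rho,y)=0$. Thus $P$ divides $Q$, and
$Q(X,\hat y)=0$. On the other hand, differentiating $P(X,\hat y)=0$ gives
$\mathcal DP+P_Y\,\mathcal D\hat y=0$ at $(X,\hat y)$. Comparison of the
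two identities shows that $\mathcal D$ annihilates
\[
\hat y-y\quad\text{in case (a)},\qquad
\hat y/y-1\quad\text{in case (b)}.
\]
This function therefore has the form $H(X,\beta-\alpha X)$, where $H$ is
holomorphic and nonconstant. It vanishes when $X=\rho(\alpha,\beta)$, so
$H(X,e(X))=0$.

For fixed $\alpha$ and $\beta$ the function $\hat y$ is algebraic in $X$.
Hence $H$ is algebraic along every line $Z=\beta-\alpha X$ with
$(\alpha,\beta)$ close to the chosen point. Take two distinct values
$\alpha_1,\alpha_2$ close to its first coordinate. In the coordinates
$Z+\alpha_1X$ and $Z+\alpha_2X$ the function $H$ is separately algebraic,
and so it is algebraic. Let $R(X,Z,H)=0$ with $R$ irreducible. Since
$H\ne0$, the polynomial $R(X,Z,0)$ is nonzero, and it vanishes on the arc
$Z=e(X)$.

\emph{Step 2: $d(B)\le D$.} Let $d=d(B)$, and let $P(X,Z)$ now be the
irreducible polynomial of the curve. Then $\rho$ is a root of
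$P(X,\beta-\alpha X)$, whose Galois group over $K_0$ is $\mathfrak S_d$.
Suppose that $d>D$. If $y_j$ is of kind (a) and algebraic over $K_j$, it
differs by a constant from the mean of its conjugates, and so lies in
$K_j$. If $y_j$ is of kind (b) and algebraic of degree $k$, then $y_j^k$
is a constant multiple of its norm, and so $y_j$ is a radical. Thus
Lemma~\ref{l:alt} applies to every step of the chain. The polynomial
remains irreducible over $K_r$, which contradicts $\rho\in K_r$.
\end{proof}

Conversely, $\rho$ has a closed formula of degree $d(B)$ whenever $d(B)$
is finite. So exponentials and integrals are of no help in expressing
$\rho$, even when $g$ itself is built from them.

\section{Characteristic Curves of Exponential Degree}\label{s:constr}

\begin{prop}\label{p:big}
There is $c>0$ such that for every sufficiently large $n$ some $B$ with
$O(n)$ positive entries has $d(B)>2^{cn}$.
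\end{prop}

The proof occupies this section. We build a chain of pairs of
alternatives in which the score difference of each pair is, up to a
nonzero factor, the square of that of the preceding pair. Two variants of
the chain will have distinct characteristic curves with a contact of
exponential order. Consecutive pairs are joined in the parity pattern of
Cai, F\"urer and Immerman \cite{CFI}. The idea of extracting a square
from an arbitrary curvature appears, in another setting, in \cite{MS}.

\subsection{Mixers}

Let $\omega$ be the zero of $h$, which exists by \eqref{e:N}. To
\emph{attach} $i$ to $j$ means to give $a_{ij}$ and $a_{ji}$ positive
values. Since $g>0$, these values can be chosen so that $F_i=0$, whatever
the scores and the other entries are.

A \emph{link} between an alternative with score $x$ and one with score
$y$ is a single strict comparison. It adds $\varphi(x,y)$ to the equation
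of the former and subtracts it from the equation of the latter, where
$\varphi(x,y)$ is $g(x,y)$ or $-g(y,x)$ according to who wins. We call
$\varphi$ the \emph{type} of the link. For both types
$\varphi_x<0<\varphi_y$.

A \emph{mixer} is an alternative with two links of a type $\varphi$, to
alternatives with scores $x_1$ and $x_2$, and one link of a type $\chi$,
to an alternative with score $x_3$. It is also attached to alternative 2
with weights $a,b$. Its score $y$ satisfies
\[
W:=\varphi(x_1,y)+\varphi(x_2,y)+\chi(x_3,y)
-a\,g(y,s_2)+b\,g(s_2,y)+\theta h(y)=0 .
\]
Choose $x_0,y_0\in I$, and choose $a,b>0$ so that $W=0$ at the \emph{base
point} $x_1=x_2=x_3=x_0$, $y=y_0$, $s_2=\omega$. Since $W_y>0$, near this
point $y$ is an analytic function $Y(x_1,x_2,x_3)$; we suppress its
dependence on $s_2$. The three links contribute
\[
\Phi^{(1)}=\varphi(x_1,Y),\qquad\Phi^{(2)}=\varphi(x_2,Y),\qquad
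\Phi^{(3)}=\chi(x_3,Y)
\]
to the equations at their other ends. We have
\begin{equation}\label{e:diag}
\partial\Phi^{(j)}/\partial x_j<0,\qquad j=1,2,3,
\end{equation}
because, for example,
$\partial\Phi^{(1)}/\partial x_1=\varphi_x(1-\varphi_y/W_y)$ and
$W_y>\varphi_y$.

\begin{lem}\label{l:mix}
The data $x_0,y_0,\varphi,\chi,a,b$ can be chosen so that
$\kappa:=\partial^2\Phi^{(3)}/\partial x_1\partial x_2$ is nonzero at the
base point.
\end{lem}

\begin{proof}
At the base point, implicit differentiation gives
$Y_1=Y_2=-\varphi_x/W_y$ and
$W_yY_{12}=-2\varphi_{xy}Y_1-W_{yy}Y_1^2$. Hence
\begin{equation}\label{e:kappa}
\kappa=\chi_{yy}Y_1^2+\chi_yY_{12}
=\chi_yY_1^2\Bigl(\frac{\chi_{yy}}{\chi_y}
+2\frac{\varphi_{xy}}{\varphi_x}-\frac{W_{yy}}{W_y}\Bigr).
\end{equation}
Assume that the bracket vanishes for every choice. We show that the
equations are then linear in a suitable scale, and that this is
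impossible.

Adding $M\,(g(\omega,y_0),g(y_0,\omega))$ to $(a,b)$, with $M>0$,
preserves $W=0$ at the base point. As $M\to\infty$, the quotient
$W_{yy}/W_y$ tends to a limit $\ell(y_0)$ that does not depend on $x_0$,
$\varphi$ or $\chi$. So for all $x,y\in I$ and all four choices of types,
\begin{equation}\label{e:four}
\partial_y\log\chi_y(x,y)+2\,\partial_y\log|\varphi_x(x,y)|=\ell(y).
\end{equation}
Changing the type $\chi$ shows that $-g_1(y,x)/g_2(x,y)$ does not depend
on $y$. Changing the type $\varphi$, and then interchanging the names of
the variables, shows that it does not depend on $x$. Thus
$g_1(x,y)=-\nu\,g_2(y,x)$ for a constant $\nu>0$.

Put $\Lambda=\partial_1\partial_2\log g_2$. Differentiating
\eqref{e:four} in $x$, with $\varphi=\chi=g$, gives
$\Lambda(x,y)+2\Lambda(y,x)=0$. The same holds with $x$ and $y$
interchanged, so $\Lambda=0$. Hence $g_2(x,y)=k(x)l(y)$ with $k,l>0$, and
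$g_1(x,y)=-\nu k(y)l(x)$. Equality of the mixed derivatives of $g$ at
$x=y$ reads $(1+\nu)k'l=0$. So $k$ is constant, and
\[
g(x,y)=g_0-\nu u(x)+u(y)
\]
for a constant $g_0$ and a function $u$ with $u'>0$. Now
$\varphi_{xy}=0$, $\chi_{yy}/\chi_y=u''/u'$, and $W_y=Cu'+\theta h'$ with
$C$ independent of $y$. The vanishing of the bracket in \eqref{e:kappa}
gives $\theta(h''u'-h'u'')=0$ at every $y_0$. Therefore $\theta h$ is an
affine function of $u$.

Since $g>0$ on $I^2$, the interval $u(I)=(u_-,u_+)$ is bounded, and
\begin{equation}\label{e:ends}
g(x,y)\ge\nu\,(u_+-u(x))+(u(y)-u_-).
\end{equation}
In particular, $g$ and $\theta h$ are bounded. Take three alternatives
with $a_{12}=a_{23}=M$, $a_{21}=a_{32}=1$ and $a_{13}=a_{31}=0$. The
system has a solution for every $M>0$. The equations $F_1=F_3=0$ show
that $g(s_1,s_2)$ and $g(s_2,s_3)$ tend to zero as $M\to\infty$. By
\eqref{e:ends}, $u(s_2)$ tends both to $u_-$ and to $u_+$, a
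contradiction.
\end{proof}

Fix the data supplied by Lemma~\ref{l:mix}. All mixers below use them.

\subsection{A Chain That Squares Differences}

Besides 1 and 2, take pairs of alternatives $p_k^+,p_k^-$ for
$k=0,\dots,L$. For each $k=1,\dots,L$ take a group of four mixers, one
for every triple of signs with $\sigma_1\sigma_2\sigma_3=+1$. The three
links of such a mixer go to
\[
p_{k-1}^{\sigma_1},\qquad p_{k-1}^{\sigma_2},\qquad p_k^{\sigma_3}.
\]
The remaining $n-6L-4$ alternatives are \emph{spare}.

Define a vector $s^0$ as follows. Alternatives 1 and 2 get $\omega$, the
members of the pairs get $x_0$, the mixers get $y_0$, and the spare
alternatives get a common score chosen so that $N(s^0)=0$. As $h(I)$ is a
neighborhood of zero, this is possible for large $n$ if
$L=\lfloor n/C\rfloor$, where $C$ is a sufficiently large constant.

Attach $p_0^+$ to alternative 1. Attach all other members of the pairs
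and all spare alternatives to alternative 2. Choose the weights so that
the equations of the attached alternatives hold at $s^0$, using the same
weights for the two members of a pair. This is possible because they have
the same links at $s^0$ and $s_1^0=s_2^0$. Finally choose
$\alpha_0,\beta_0>0$ so that $F_1(s^0)=0$; then $F_2(s^0)=0$ too. The
resulting matrix $A^0$ is indivisible, has $O(n)$ positive entries, and
has the score vector $s^0$.

Let $t=s_1-s_2$, and let $z_k$ be half the score of $p_k^+$ minus half
the score of $p_k^-$.

\begin{lem}\label{l:chain}
For $k=0,\dots,L$ there is an analytic function $U_k$ with
$U_k(s^0)\ne0$ and the following property. Every vector $s$ near $s^0$
that satisfies the equations of all mixers and of the pairs $0,\dots,k$
has $z_k=U_k(s)\,t^{2^k}$.
\end{lem}

\begin{proof}
Grouping the Taylor series of an analytic function $\Phi$ by the parities
of the exponents, we can write
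\[
\Phi(\bar x_1+\sigma_1\zeta_1,\ \bar x_2+\sigma_2\zeta_2,\
\bar x_3+\sigma_3\zeta_3)
=\sum_{S\subset\{1,2,3\}}\Phi_S\prod_{j\in S}\sigma_j\zeta_j .
\]
Here $\Phi_S$ is analytic in $(\bar x,\zeta)$, does not depend on the
signs, and at $\zeta=0$ equals the derivative of $\Phi$ in the variables
of $S$. Summation over the four triples with a given product
$\sigma_1\sigma_2\sigma_3=\eta$ yields
\begin{equation}\label{e:par}
\sum\Phi=4(\Phi_\emptyset+\eta\,\Phi_{123}\zeta_1\zeta_2\zeta_3),\qquad
\sum\sigma_3\Phi=4(\Phi_3\zeta_3+\eta\,\Phi_{12}\zeta_1\zeta_2),
\end{equation}
and the formulas obtained by permuting the indices.

Replace the score of each mixer by the corresponding value of $Y$. For
the $k$th group, $\eta=1$, $\zeta_1=\zeta_2=z_{k-1}$ and $\zeta_3=z_k$.
Its links number $j$ contribute $\sum\Phi^{(j)}$ to the sum of the two
equations of the pair they lead to, and $\sum\sigma_j\Phi^{(j)}$ to their
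difference. Hence for $k\ge1$ the difference of the equations of $p_k^+$
and $p_k^-$ has the form
\begin{equation}\label{e:rec}
-\lambda_kz_k+\kappa_kz_{k-1}^2+\mu_kz_kz_{k+1}=0,
\end{equation}
with coefficients analytic in $s$; the last term is absent for $k=L$. At
$s^0$ we have $\kappa_k=4\kappa\ne0$. Also $\lambda_k>0$ there, by
\eqref{e:diag} and because the attachment term together with $-\theta h$
has a negative derivative in the alternative's own score.

For $k=0$ the same equation holds with $t$ in place of $z_{k-1}^2$ and
with $\kappa_0(s^0)>0$. This term arises because $p_0^+$ is attached to 1
and $p_0^-$ to 2. Since $z_{k+1}=0$ at $s^0$, we may divide \eqref{e:rec}
by $\lambda_k-\mu_kz_{k+1}$, and the lemma follows by induction.
\end{proof}

\subsection{Two Curves in Close Contact}

\begin{proof}[Proof of Proposition~\ref{p:big}]
Write $v^\pm=p_L^\pm$. By \eqref{e:hopf}, $\rho_\beta\ne0$, so
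$d\rho(T_{21})\ne0$. Since $T_{v^+1}-T_{v^+2}=T_{21}$, there is
$j\in\{1,2\}$ with $d\rho(T_{v^+j})\ne0$ at $A^0$.

For small $w=(w_1,w_2)$, obtain $B^+(w)$ from $A^0$ by adding $w_1$ to
$a_{v^+j}$ and $w_2$ to $a_{jv^+}$ and leaving $\alpha,\beta$ free. Define
$B^-(w)$ in the same way with $v^-$. By the implicit function theorem,
the corresponding functions $\rho^\pm(\alpha,\beta,w)$ and
$e^\pm(\rho,w)$ are analytic near $(\alpha_0,\beta_0,0)$ and $(1,0)$,
respectively.

\emph{The two arcs are distinct.} Suppose that
$e^+(\cdot,w)=e^-(\cdot,w)$ for all small positive $w$. Equation
\eqref{e:line} determines $\rho$ locally, because $\alpha+e'\ne0$. So
$\rho^+=\rho^-$ for these $w$, and by analyticity for all small $w$. At
$w=0$, Proposition~\ref{p:curve}(b) gives
\[
\frac{\partial\rho^\pm}{\partial w_1}
=g(s_{v^\pm},s_j)\,d\rho(T_{v^\pm j}),\qquad
\frac{\partial\rho^\pm}{\partial w_2}
=-g(s_j,s_{v^\pm})\,d\rho(T_{v^\pm j}).
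\]
These derivatives agree for the two signs and are nonzero near
$(\alpha_0,\beta_0)$. Taking their quotient, we see that the strictly
decreasing function $g(x,s_j)/g(s_j,x)$ has the same value at $s_{v^+}$
and at $s_{v^-}$. Thus $z_L=0$ for $w=0$ and all $(\alpha,\beta)$ near
$(\alpha_0,\beta_0)$. By Lemma~\ref{l:chain}, $t=0$ and hence $\rho=1$
there, contrary to $\rho_\beta\ne0$. We can therefore fix an arbitrarily
small positive $w$ for which $e^+\ne e^-$.

\emph{The two arcs are close.} Interchange the names of $v^+$ and $v^-$
in $B^-(w)$. It then differs from $B^+(w)$ only in that its last group of
mixers has $\eta=-1$. Let $s^\pm(\rho)$ be the score vectors along the
two arcs. The equations of the mixers and of the pairs $0,\dots,L-1$ do
not involve $w$, and $t=0$ when $\rho=1$. So Lemma~\ref{l:chain} gives
\[
z_{L-1}=O\bigl((\rho-1)^{2^{L-1}}\bigr)\quad\text{along }s^+(\rho).
\]

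Let $\tilde s(\rho)$ agree with $s^+(\rho)$ outside the last group of
mixers, and give these four mixers the values of $Y$ required in
$B^-(w)$. Then $\tilde s$ satisfies the equations of $B^-(w)$ for all
alternatives $i\ge3$, except possibly those of the last two pairs. By
\eqref{e:par}, every term of those four equations that depends on $\eta$
is divisible by $z_{L-1}$. The same is true of $N$, by \eqref{e:par} for
$\Phi=h(Y)$. Hence the map $\Theta$ of $B^-(w)$ takes $\tilde s(\rho)$ to
$(\rho,0,\dots,0)+O(z_{L-1})$. For small $w$ this map is a diffeomorphism
on a fixed neighborhood of $s^0$, so $s^--\tilde s=O(z_{L-1})$. The
expression \eqref{e:e} is the same for both matrices and does not involve
the mixers. Consequently,
\begin{equation}\label{e:contact}
e^+(\rho)-e^-(\rho)=O\bigl((\rho-1)^{2^{L-1}}\bigr).
\end{equation}

\emph{One of the curves has a large degree.} Suppose that both degrees
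are at most $D$, and let $P^\pm$ be the irreducible polynomials of the
curves. If they are not proportional, put $Q=P^-$; otherwise put
$Q=\partial P^+/\partial Z$. In both cases $Q$ is coprime to $P^+$, and
\[
Q(\rho,e^+(\rho))=O\bigl(e^+(\rho)-e^-(\rho)\bigr).
\]
In the first case this holds because $P^-(\rho,e^-)=0$. In the second,
expand $P^+(\rho,e^-)-P^+(\rho,e^+)=0$ and divide by the nonzero function
$e^--e^+$. By \eqref{e:contact}, the curves $P^+=0$ and $Q=0$ meet with
multiplicity at least $2^{L-1}$, and B\'ezout's theorem gives
$D^2\ge2^{L-1}$.

Thus $B^+(w)$ or $B^-(w)$ has degree at least $2^{(L-1)/2}$. It remains
to recall that $L=\lfloor n/C\rfloor$.
\end{proof}

\section{The Lower Bounds}\label{s:main}

In the three theorems below, $c>0$ depends only on the procedure, and $n$
is any sufficiently large integer.

\begin{thm}\label{t:main}
Consider a regular zero-sum procedure on $n$ alternatives. Fix positive
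values of all entries other than $a_{12}$ and $a_{21}$, outside a set of
measure zero. Then $s_1$, as a function of $(a_{12},a_{21})$, has no
closed formula of degree $2^{cn}$ near any point. The same holds for
every analytic function of the score vector that is not locally constant
in $(a_{12},a_{21})$. These statements remain true when only a suitable
set of $O(n)$ entries is positive and the others are zero.
\end{thm}

\begin{proof}
Let $D=\lfloor2^{cn}\rfloor\ge4$, and take $B_0$ with $d(B_0)>D$ from
Proposition~\ref{p:big}. Let $M_1,\dots,M_q$ be the monomials of degree
at most $D$ in $X,Z$. They are linearly independent on the characteristic
curve of $B_0$. So there are points $(\alpha_l,\beta_l)$, $l=1,\dots,q$,
for which
\[
\Delta(B)=\det\bigl[M_k(\rho_l,\ \beta_l-\alpha_l\rho_l)\bigr]_{k,l},
\qquad\rho_l=\rho(\alpha_l,\beta_l,B),
\]
is nonzero at $B_0$. By Proposition~\ref{p:curve}(a), $\Delta$ is
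analytic and not identically zero, both on the orthant of all positive
$B$ and on the orthant of those with the same support as $B_0$. Its zeros
have measure zero in each. If $\Delta(B)\ne0$, then $d(B)>D$, and
Proposition~\ref{p:nec} applies. The score $s_1$ is not locally constant,
by Proposition~\ref{p:curve}(c) and \eqref{e:hopf}.
\end{proof}

Thus nothing is gained by changing the scale of the scores, by passing to
their ratios or differences, or by using different formulas in different
regions. The next theorem concerns numbers rather than functions. It
covers the three nonlinear procedures listed in \cite[Table~1]{CS99},
normalized as in Table~\ref{tab}.

\begin{thm}\label{t:arith}
Suppose that in a regular zero-sum procedure $g$ and $h$ are rational
functions over $\Q$ with nonvanishing denominators.
\begin{itemize}
\item[\rm(a)] Some indivisible profile with $n$ alternatives, integer
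totals and $O(n)$ compared pairs has the following property. The number
$\rho$, and hence at least one of $s_1,s_2$, cannot be obtained from $\Q$
by successively adjoining radicals and roots of polynomials of degree at
most $2^{cn}$.
\item[\rm(b)] For every indivisible profile with $E$ compared pairs, all
the scores lie in one extension of $\Q$ of degree $2^{O(n+E)}$.
\end{itemize}
\end{thm}

\begin{proof}
(b) Introduce new unknowns for the values $h(s_i)$ and for the values
$g(s_i,s_j)$ with $a_{ij}>0$, and omit the equation $F_2=0$. We get a
square polynomial system over $\Q$ of bounded degree in $O(n+E)$
unknowns. By the proof of Proposition~\ref{p:curve}, the scores give a
nonsingular solution. Its images under the automorphisms of $\C$ are
nonsingular solutions as well, and by B\'ezout's theorem there are
$2^{O(n+E)}$ of these.

(a) Consider $\Delta$ on the orthant of all $B$ with the support of
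$B_0$. The scores are now semialgebraic functions of $A$. So the zero set
of $\Delta$ is semialgebraic of measure zero, and it lies in a proper
algebraic subset. Choose $B$ with integer entries outside this subset.
Its characteristic curve is semialgebraic, so $d=d(B)$ is finite, and
$d>D$. By (b), integer values of $\alpha,\beta$ give points of the curve
with algebraic coordinates. There are infinitely many such points, since
different values of $\beta$ give different points when $\alpha$ is fixed.
Hence the irreducible polynomial $P$ of the curve can be taken with
coefficients in a number field $K$.

The polynomial $P(X,\beta-\alpha X)$ has Galois group $\mathfrak S_d$
over $\C(\alpha,\beta)$, and therefore over $K(\alpha,\beta)$. Hilbert's
irreducibility theorem \cite[Ch.~3]{Se} says that its degree and Galois
group are preserved by all specializations $(\alpha,\beta)\in\mathbb Z^2$
outside a set of density zero. Choose such a specialization with
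$\alpha,\beta>0$. The corresponding $\rho$ is a root of a polynomial with
group $\mathfrak S_d$ over $K$. After all roots of unity are adjoined to
$K$, the group still contains $\mathfrak A_d$, because this extension is
abelian. By Lemma~\ref{l:alt}, no chain of the permitted extensions
reaches $\rho$. Finally, every nonnegative integer matrix comes from a
profile in which each judge reports one strict preference.
\end{proof}

For the Zermelo and Daniels--Ginovker procedures, $\rho$ is $s_2/s_1$ and
$(s_2/s_1)^2$, so part (a) does not depend on how their scores are
normalized. Part (b) shows that on profiles with $O(n)$ compared pairs
only the constant $c$ can be improved.

One might give up the scores and look for a linear method that produces
the same ranking. Such a method must be exponentially large.

\begin{thm}\label{t:rank}
Let $P_1,\dots,P_n,Q$ be real polynomials in the entries of $A$. Suppose
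that for every indivisible real matrix $A$ we have $Q\ne0$ and the
numbers $P_i/Q$ give the same ranking, including ties, as a regular
zero-sum procedure. Then some $P_i$ has degree greater than $2^{cn}$.
\end{thm}

\begin{proof}
In $A^0$, vary $\beta$ and add a small real number $w$ to the positive
entry $a_{v^+2}$. This adds $w\,g(s_{v^+},s_2)$ to the left-hand side of
\eqref{e:rec} for $k=L$. Hence $\partial z_L/\partial w\ne0$ at
$(\beta_0,0)$. The polynomial $R(\beta,w)=P_{v^+}-P_{v^-}$ has the same
zeros as $z_L$ near this point, so it is $z_L$ times an analytic
function.

On the line $w=0$ the function $t$ has a simple zero at $\beta_0$, by
Proposition~\ref{p:curve}(c) and \eqref{e:hopf}. By Lemma~\ref{l:chain},
$z_L$ has an isolated zero of order $2^L$ there. So $R(\beta,0)$ is a
nonzero polynomial with a root of multiplicity at least $2^L$.
\end{proof}

By Cramer's rule, a nonsingular linear system whose coefficients are
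affine in $A$ needs more than $2^{cn}$ unknowns if $n$ of them are to
reproduce the ranking.

\section{Five Procedures With Closed Formulas}\label{s:sharp}

The following procedures have rational or piecewise rational scores. Each
gives up one feature of Definition~\ref{d:reg}.

\emph{Positivity.} For least squares, $g(x,y)=1-x+y$ changes sign. An
additional win can then do harm, and SCM fails
\cite[Section~8.1]{CS99}.

\emph{Strict monotonicity.} For the directed tree procedure, $g(x,y)=y$
and $g_1=0$. The strength of the opponent in a lost comparison is
ignored, and SCM fails \cite[Section~7]{CS99}.

\emph{Independence of size.} The generalized row sum procedure satisfies
SCM when $\varepsilon\le(m(n-2))^{-1}$ and $\gamma=mn+\varepsilon^{-1}$
\cite[Section~8.2]{CS99}.

\emph{Analyticity.} Take $I=\R$, $\theta=1$, $h(x)=x$ and
$g(x,y)=G(x-y)$, where $G$ interpolates $2^{-t}$ linearly between the
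integers. The Chebotarev--Shamis condition holds. The equations are the
stationarity conditions of a strongly convex function, so they have a
solution. Once the pieces of $G$ containing the score differences are
specified, the scores solve a nonsingular linear system.

\emph{Additivity.} Let $c_i=\sum_ja_{ij}$ and
$m_i=\sum_j(a_{ij}+a_{ji})$, and consider the linear system
\[
s_i=\frac{c_i+1}{m_i+2}+\frac{\sum_j(a_{ij}+a_{ji})\,s_j}{2(m_i+3)^3},
\qquad i=1,\dots,n.
\]
Its right-hand side is a contraction that maps $[0,2]^n$ into $(0,2)^n$.
Let $f$ be the right-hand side minus $s_i$; it has properties (i) and
(ii). Deleting a win lowers the first fraction, and deleting a loss
raises it, by at least $1/((m_i+1)(m_i+2))$. The second fraction lies in
$[0,(m_i+2)^{-2})$ both before and after the deletion. So (iii) holds as
well, and $f$ does not depend on the size of the problem.

\section{Concluding Remarks}\label{s:end}

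Properties (ii) and (iii) require that every win earn a positive credit
and that this credit respond to both scores. In the regular zero-sum
class these requirements exclude linear equations, and any remaining
nonlinearity is enough to square a difference of scores. The exponential
bounds come from repeating this operation. They concern exact formulas,
and they are compatible with the fast numerical approximation of scores.
They are also not consequences of SCM alone, as the last three examples
of Section~\ref{s:sharp} show.

Three questions remain. First, we do not know whether
Theorem~\ref{t:main} extends to additive equations that are not zero-sum
and are not covered by Proposition~\ref{p:auto}. For such equations a
change in $a_{12}$ and $a_{21}$ need not move the scores along a single
curve. Second, Theorem~\ref{t:arith} gives no bound on the number of
judges, and it leaves a gap between $2^{cn}$ and $2^{O(n^2)}$ for dense
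profiles. Third, Definition~\ref{d:closed} does not allow the inversion
of transcendental functions in the middle of a formula, and our argument
does not show whether this would help.

\begin{thebibliography}{99}
\bibitem{Ba} C.~Bajaj, The algebraic degree of geometric optimization
problems, \emph{Discrete Comput. Geom.} 3 (1988) 177--191.
\bibitem{BDEG} M.~J. Bannister, W.~E. Devanny, D.~Eppstein and M.~T.
Goodrich, The Galois complexity of graph drawing, \emph{J. Graph
Algorithms Appl.} 19 (2015) 619--656.
\bibitem{BM} S.~Bochner and W.~T. Martin, \emph{Several Complex
Variables}, Princeton University Press, 1948.
\bibitem{BT} R.~A. Bradley and M.~E. Terry, Rank analysis of incomplete
block designs: I. The method of paired comparisons, \emph{Biometrika} 39
(1952) 324--345.
\bibitem{CFI} J.-Y. Cai, M.~F\"urer and N.~Immerman, An optimal lower
bound on the number of variables for graph identification,
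\emph{Combinatorica} 12 (1992) 389--410.
\bibitem{CHKS} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels,
The maximum likelihood degree, \emph{Amer. J. Math.} 128 (2006) 671--697.
\bibitem{Ch94} P.~Yu. Chebotarev, Aggregation of preferences by the
generalized row sum method, \emph{Math. Social Sci.} 27 (1994) 293--320.
\bibitem{CS98} P.~Yu. Chebotarev and E.~Shamis, Characterizations of
scoring methods for preference aggregation, \emph{Ann. Oper. Res.} 80
(1998) 299--332.
\bibitem{CS99} P.~Yu. Chebotarev and E.~Shamis, Preference fusion when
the number of alternatives exceeds two: indirect scoring procedures,
\emph{J. Franklin Inst.} 336 (1999) 205--226; arXiv:math/0602171. (By
Theorem~2 we mean its second theorem, in Section~9.)
\bibitem{Co} D.~J. Cowden, A method of evaluating contestants,
\emph{Amer. Statist.} 29 (1975) 82--84.
\bibitem{Cs1} L.~Csat\'o, An impossibility theorem for paired
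comparisons, arXiv:1612.00186.
\bibitem{Cs2} L.~Csat\'o, Some impossibilities of ranking in generalized
tournaments, arXiv:1701.06539.
\bibitem{Da} H.~E. Daniels, Round-robin tournament scores,
\emph{Biometrika} 56 (1969) 295--299.
\bibitem{GHL} J.~Gonz\'alez-D\'{\i}az, R.~Hendrickx and E.~Lohmann,
Paired comparisons analysis: an axiomatic approach to ranking methods,
\emph{Soc. Choice Welf.} 42 (2014) 139--169.
\bibitem{Ha79} J.~Harris, Galois groups of enumerative problems,
\emph{Duke Math. J.} 46 (1979) 685--724.
\bibitem{Ha80} J.~Harris, The genus of space curves, \emph{Math. Ann.}
249 (1980) 191--204.
\bibitem{Huh} J.~Huh, Varieties with maximum likelihood degree one,
\emph{J. Algebr. Stat.} 5 (2014) 1--17.
\bibitem{Hu} D.~R. Hunter, MM algorithms for generalized Bradley--Terry
models, \emph{Ann. Statist.} 32 (2004) 384--406.
\bibitem{Kh} A.~Khovanskii, \emph{Topological Galois Theory}, Springer,
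2014.
\bibitem{MS} T.~Miltzow and R.~F. Schmiermann, On classifying continuous
constraint satisfaction problems, arXiv:2106.02397.
\bibitem{Ne} M.~E.~J. Newman, Efficient computation of rankings from
pairwise comparisons, \emph{J. Mach. Learn. Res.} 24 (238) (2023) 1--25.
\bibitem{Ri} J.~F. Ritt, \emph{Integration in Finite Terms}, Columbia
University Press, 1948.
\bibitem{Se} J.-P. Serre, \emph{Topics in Galois Theory}, Jones and
Bartlett, 1992.
\bibitem{Ze} E.~Zermelo, Die Berechnung der Turnier-Ergebnisse als ein
Maximumproblem der Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 29 (1929)
436--460.
\end{thebibliography}

\end{document}
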